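# Step Lengths and the Limits of Cost Approximation for Strongly Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost approximation algorithm $x\leftarrow x+\ell(y(x)-x)$ for variational inequalities given by a $\mu$-strongly monotone, $L$-Lipschitz mapping and a convex function. Here $y(x)$ is the Bregman forward–backward step for a kernel whose Hessian lies between $mI$ and $MI$. When $L$ is unrestricted, we find the exact threshold for $M-m$ in Patriksson's convergence theorem; beyond it, there are planar problems on which no rule for choosing nonnegative step lengths works. For $M\le 2m$ and every constant $\ell\in(0,1]$, we then determine, up to absolute factors, the least $\mu$ that guarantees convergence. The answer depends on the arithmetic of $\ell$. For large multiples of the kernel and large $L/\mu$, the admissible worst-case distortion $M/m-1$ is of order $\sqrt{\mu/L}$ if $\ell=1/2,1/3,\dots$, but only of order $\mu/L$ for any other fixed $\ell<1$. In particular, damping can destroy the convergence of mirror descent, even for an almost quadratic kernel and arbitrarily small steps.

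**Key Words.** Variational Inequality Problems, Cost Approximation, Merit Functions, Mirror Descent, Relaxation, Counterexamples

**Mathematics Subject Classification 2020.** Primary: 65K15, 90C33; Secondary: 49J40, 47J25

## 1 Introduction

The data of this paper are a closed convex set $X\subset\mathbb R^n$, a lower semicontinuous, proper and convex function $u$ with $X\cap\operatorname{dom}u\neq\emptyset$, and a mapping $F:X\to\mathbb R^n$ such that
$$[F(x)-F(y)]^T(x-y)\ge\mu|x-y|^2,\qquad |F(x)-F(y)|\le L|x-y|,\qquad x,y\in X, \tag{1.1}$$
where $0<\mu\le L$ and $|\cdot|$ is the Euclidean norm. We write $\nu\ge0$ for a modulus of strong convexity of $u$; the value $\nu=0$ is always allowed. There is exactly one $x^*\in X\cap\operatorname{dom}u$ with
$$F(x^*)^T(x-x^*)+u(x)-u(x^*)\ge0,\qquad\forall x\in X. \tag{1.2}$$

A *kernel* is a function $\varphi$, of class $C^2$ near $X$, such that
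$$mI\preceq\nabla^2\varphi(x)\preceq MI,\qquad x\in X, \tag{1.3}$$
where $0<m\le M$. Its *distortion* is $\varepsilon=(M-m)/m$. With $D_\varphi(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)$, the merit function of Patriksson [Pat97] is
$$\psi(x)=\max_{y\in X}\{u(x)-u(y)+F(x)^T(x-y)-D_\varphi(y,x)\}. \tag{1.4}$$
Let $y(x)$ be the maximizer and $d(x)=y(x)-x$. The *cost approximation algorithm* is
$$x_{t+1}=x_t+\ell_t\,d(x_t),\qquad x_0\in X\cap\operatorname{dom}u. \tag{1.5}$$
If $\varphi$ is replaced by $\varphi/\lambda$, then $y(x)$ is the mirror descent step with step parameter $\lambda$.

Two kinds of convergence conditions are known to us in this setting. The first comes from descent on $\psi$, developed for $u\equiv0$ in [Auc89, Fuk92, WFM93, LaP94, ZhM94]. Under smoothness and boundedness assumptions, [Pat97, Thm. 3.3(3)] proves convergence with an exact line search if
$$M-m<\mu+\tfrac12\nu. \tag{1.6}$$
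This holds for *small* multiples of a given kernel.

The second is due to Cohen [Coh88] and concerns $\ell_t\equiv1$. It rests on the estimate
$$D_\varphi(x^*,y(x))\le D_\varphi(x^*,x)-\Big(\mu-\frac{L^2}{2m}\Big)|x-x^*|^2, \tag{1.7}$$
which gives convergence for *large* multiples of a given kernel. The argument extends to $\ell<1$ if $D_\varphi(x^*,\cdot)$ is convex. This is true for quadratic kernels (see [Als26] for a recent analysis of that case), but not in general [BaB01]. Failures of mirror descent and related dynamics are exhibited in [MPP18, BoP22, LiW26]; those problems are not strongly monotone, and damping plays no role in them.

We ask how far (1.6) can be relaxed. If $L$ is unrestricted, the exact threshold is $M-m=\mu+\nu$, and no other merit function or line search can move it (Theorem 2.4).

Our main result takes $L$ into account. For a constant step length $\ell\in(0,1]$, put
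$$\tau=\tau(\ell)=\min_{N\in\mathbb Z}|1-N\ell|,$$
$$\Theta=\frac{\ell L^2}{m}+(M-m)\min\Big\{1,\ \frac Lm\Big(\frac Lm+(1-\ell)\varepsilon+\tau\Big)\Big\}. \tag{1.8}$$
Assume that $M\le2m$. Theorem 5.1 provides absolute constants $c,C>0$ such that (1.5) always converges linearly if $\mu\ge C\Theta$, and can fail on an unconstrained linear problem in the plane if $\mu\le c\min\{L,\Theta\}$.

The sufficient condition covers cases where $\mu$ is an arbitrarily small fraction of $M-m$. The term $\tau$ shows that the step lengths $1/N$ are safer than their neighbours. The term $(1-\ell)\varepsilon$ shows that Cohen's theorem does not extend to any fixed $\ell<1$, however small the step parameter is. We know of no earlier result exhibiting either effect.

Section 2 treats descent on $\psi$. Section 3 proves the new sufficient condition, and Section 4 constructs the two principal counterexamples. The bounds are matched in Section 5.

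## 2 The exact threshold for descent

Let $w=u+\delta_X$, where $\delta_X$ is the indicator function of $X$. For $x\in\operatorname{dom}w$ we write $y=y(x)$ and $d=d(x)$. The optimality condition for (1.4) is
$$\xi:=\nabla\varphi(x)-\nabla\varphi(y)-F(x)\in\partial w(y). \tag{2.1}$$
Define $B(x)=w(x)-w(y)+\xi^Td$ and $\bar m=m+\nu$.

**Lemma 2.1** (Basic estimates). *For $x\in\operatorname{dom}w$, we have $B(x)\ge0$,*
$$\psi(x)\ge B(x)+\frac m2|d|^2\ge\frac{\bar m}2|d|^2, \tag{2.2}$$
*and*
$$\frac{\mu}{M+L}|x-x^*|\le|d|\le\frac{M+L}{m}|x-x^*|. \tag{2.3}$$

**Proof.** By (2.1), $B(x)\ge\frac\nu2|d|^2$. Eliminating $F(x)$ from (1.4) by means of (2.1) gives $\psi(x)=B(x)+D_\varphi(x,y)$, and (2.2) follows.

Since $-F(x^*)\in\partial w(x^*)$, monotonicity of $\partial w$ gives
$$[\nabla\varphi(y)-\nabla\varphi(x)+F(x)-F(x^*)]^T(d+x-x^*)\le0.$$
Hence $m|d|^2+\mu|x-x^*|^2\le(M+L)|d|\,|x-x^*|$, which implies (2.3). □

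**Lemma 2.2** (The effect of one step). *Put $\Lambda=M^2+2(M-m)L+L^2$ and*
$$s(\ell)=(1-\ell)(\mu+\nu-M+m)-\ell\,\frac{\Lambda-\bar m^2}{2\bar m}.$$
*For $x\in\operatorname{dom}w$ and $\ell\in(0,1]$,*
$$\psi(x+\ell d)\le(1-\ell)\psi(x)+\ell\Big(\frac{\bar m}2-s(\ell)\Big)|d|^2. \tag{2.4}$$
*If $s(\ell)>0$, then*
$$\psi(x+\ell d)\le\big(1-\ell\min\{1,2s(\ell)/\bar m\}\big)\psi(x). \tag{2.5}$$

**Proof.** We use the Fenchel representation from [Auc89, Pat97]. Let $h=w+\varphi$, with $h=+\infty$ outside $X$, and let $h^\circ$ be its conjugate. For $z=\nabla\varphi(x)-F(x)$,
$$\psi(x)=h(x)+h^\circ(z)-x^Tz=h(x)-h(y)+z^Td,\qquad\nabla h^\circ(z)=y.$$
Let $x'=x+\ell d$, $a=\nabla\varphi(x')-\nabla\varphi(x)$, $b=F(x')-F(x)$ and $\zeta=a-b$. As $h$ is strongly convex with modulus $\bar m$,
$$h(x')\le(1-\ell)h(x)+\ell h(y)-\frac{\bar m}2\ell(1-\ell)|d|^2,\qquad h^\circ(z+\zeta)\le h^\circ(z)+y^T\zeta+\frac{|\zeta|^2}{2\bar m}.$$
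Adding these inequalities and subtracting $x'^T(z+\zeta)$, we obtain
$$\psi(x')\le(1-\ell)\psi(x)-\frac{\bar m}2\ell(1-\ell)|d|^2+(1-\ell)d^T\zeta+\frac{|\zeta|^2}{2\bar m}.$$
Here $d^T\zeta\le\ell(M-\mu)|d|^2$. Moreover, $|a-m\ell d|\le(M-m)\ell|d|$ and $b^Td\ge0$, so that $-a^Tb\le(M-m)L\ell^2|d|^2$. Thus $|\zeta|^2\le\Lambda\ell^2|d|^2$, which proves (2.4). Inequality (2.5) follows from (2.4) and (2.2). □

In all our examples we identify $\mathbb R^2$ with $\mathbb C$ and use
$$F(x)=(\mu-i\gamma)x,\qquad\gamma>0. \tag{2.6}$$
This mapping is strongly monotone with modulus $\mu$ and has Lipschitz constant $\sqrt{\mu^2+\gamma^2}$. The solution will always be $x^*=0$.

**Proposition 2.3** (A disc that cannot be entered). *Let $X=\mathbb R^2$, $u(x)=\frac\nu2|x|^2$, and let $F$ be given by (2.6). Put*
$$r_0=\Big[1+\Big(\frac{(\mu+\nu)M}{m\gamma}\Big)^2\Big]^{-1/2},\qquad\rho_0=\frac{r_0\,|M-\mu+i\gamma|}{M+\nu},$$
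*and assume that*
$$(M-m)(1-1/\rho_0)>\mu+\nu. \tag{2.7}$$
*Then there is a $C^\infty$ kernel satisfying (1.3) such that $|x|\ge r_0$ implies $|x+\ell d(x)|\ge r_0$ for every $\ell\ge0$.*

**Proof.** Choose $\eta>0$ with $(M-m)(1-(1+\eta)/\rho_0)\ge\mu+\nu$. Let $G$ be smooth and concave, with $G(0)=0$, $G'=M$ on $[0,1]$ and $G'=m$ on $[1+\eta,\infty)$. The function $a(r)=G(r)/r$ is nonincreasing, with values in $[m,M]$. Put $\varphi(x)=\int_0^{|x|}G$. Then $\nabla\varphi(x)=a(|x|)x$, and the Hessian has the eigenvalues $G'(|x|)$ and $a(|x|)$.

With $r=|x|>0$ and $\rho=|y|$, condition (2.1) reads
$$(a(\rho)+\nu)\,y=(a(r)-\mu+i\gamma)\,x. \tag{2.8}$$
Therefore
$$d=\frac{q+i\gamma}{a(\rho)+\nu}\,x,\qquad q=a(r)-a(\rho)-\mu-\nu.$$
If $q\ge0$, then $|x+\ell d|\ge r$ for all $\ell\ge0$. This is the case when $r_0\le r\le1$. Indeed, then $a(r)=M$ and $\rho\ge\rho_0$, while $a(\rho)\le m+(M-m)(1+\eta)/\rho$.

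It remains to consider $r>1$ and $q<0$. We claim that $q\ge-(\mu+\nu)M/m$. This is clear if $\rho\ge r$. If $\rho<r$, then (2.8) gives $G(\rho)+\nu\rho\ge G(r)-\mu r$, and so $m(r-\rho)\le(\mu+\nu)r$. Since $G(r)-mr\ge G(\rho)-m\rho$, it follows that
$$a(\rho)-a(r)\le(M-m)(1-\rho/r)\le(M-m)(\mu+\nu)/m,$$
which proves the claim. The distance from the origin to the line $x+\mathbb Rd$ is thus $r\gamma/\sqrt{q^2+\gamma^2}\ge r_0$. □

**Theorem 2.4** (The threshold for unrestricted $L$). *Let $\mu>0$, $\nu\ge0$ and $0<m\le M$.*

*(a) If $M-m<\mu+\nu$, then (1.5) converges linearly when $\ell_t$ minimizes $\psi(x_t+\ell d(x_t))$ over $[0,1]$, and also for every sufficiently small constant step length.*

*(b) If $M-m>\mu+\nu$, then there are a problem on $X=\mathbb R^2$, with $F$ linear and $u=\frac\nu2|\cdot|^2$, and a $C^\infty$ kernel, such that $\inf_t|x_t-x^*|>0$ whenever $|x_0|\ge1$, for every choice of $\ell_t\ge0$. For step lengths in $[0,1]$, the set $X$ may instead be a compact disc.*

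**Proof.** (a) We have $s(\ell)>0$ for small $\ell$. The exact line search does at least as well as any such $\ell$. Now apply (2.5), (2.2) and (2.3).

(b) As $\gamma\to\infty$, $\rho_0\to\infty$. Hence Proposition 2.3 applies for some $\gamma\ge2\mu$.

Next let $X=\{|x|\le R\}$. The constraint adds a nonnegative multiplier to $\nu$ in (2.8). If the multiplier vanishes, nothing changes. Otherwise $|y|=R$ and $|x|\ge mR/(M+\mu+\gamma)$, so both norms are at least $2$ when $R$ is large. The angle between $x$ and $y$ is $\arg(a(r)-\mu+i\gamma)\le2\pi/3$. Projecting on its bisector, we see that all points of the segment $[x,y]$ have norm at least $1\ge r_0$. □

**Remark 2.5.** The factor $\frac12$ in (1.6) can thus be removed. Apart from the case of equality, which we do not treat, no further improvement in terms of $\mu,\nu,m,M$ is possible, whatever function is used in the line search.

## 3 Convergence beyond the descent condition

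In this section $\ell_t\equiv\ell\in(0,1]$, $\nu=0$ and $M\le2m$. Dividing $F$, $u$ and $\varphi$ by $m$, we may assume that $m=1$ and $M=1+\varepsilon$.

We translate $x^*$ to the origin, move the constant vector $F(0)$ into $u$ as a linear term, subtract a constant from $u$, and subtract an affine function from $\varphi$. The algorithm is unaffected, and now
$$F(0)=0,\qquad w\ge0=w(0),\qquad\varphi=\tfrac12|\cdot|^2+p,$$
where $p(0)=0$, $\nabla p(0)=0$ and $0\preceq\nabla^2p\preceq\varepsilon I$ on $X$.

A subscript $t$ denotes evaluation at $x_t$. With $f_t=F(x_t)$ and $g_t=\nabla p(y_t)-\nabla p(x_t)$, condition (2.1) becomes
$$\xi_t=-(d_t+g_t+f_t)\in\partial w(y_t). \tag{3.1}$$
The subgradient inequality $0=w(0)\ge w(y_t)-\xi_t^Ty_t$ yields
$$B_t\ge w(x_t)+(d_t+g_t+f_t)^Tx_t. \tag{3.2}$$

Choose an integer $N$ with $|1-N\ell|=\tau$. Since $\tau\le\min\{\ell/2,1-\ell\}\le1/3$, we have $N\ge1$ and $N\ell\le4/3$.

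The idea of the proof is that $N$ steps carry $x_t$ approximately to $y_t$. The error $g_t$ is then close to $\nabla p(x_{t+N})-\nabla p(x_t)$, whose effect telescopes. Along the way we combine $\psi$ with the squared distance to the solution, a device known from projection dynamics [XLW02].

**Lemma 3.1** (A summed estimate). *There is an absolute constant $C_1$ with the following property. If $L\le1$ and*
$$\mu\ge C_1\Theta',\qquad\text{where }\ \Theta'=\ell L^2+\varepsilon L\big(L+(1-\ell)\varepsilon+\tau\big),$$
*then*
$$\sum_{t<T}|x_t|^2\le K\big(\psi(x_0)+|x_T|^2\big),\qquad T\ge1, \tag{3.3}$$
*where $K$ depends only on $\mu,L,\varepsilon,\ell$.*

**Proof.** The letter $C$ denotes absolute constants, and $K$ denotes constants depending only on $\mu,L,\varepsilon,\ell$. For sequences $a=(a_t)$ and $b=(b_t)$, put
$$\langle a,b\rangle=\ell\sum_{t=0}^{T-1}a_t^Tb_t,\qquad\|a\|=\langle a,a\rangle^{1/2},\qquad(S^ja)_t=a_{t+j},\qquad\Delta_j=S^j-I.$$
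In this proof $x,y,d,f,g$ stand for the whole sequences. Let
$$\beta=\big(\psi(x_0)+|x_T|^2\big)^{1/2},\qquad E=\big(\beta(\beta+\|x\|)\big)^{1/2}.$$

We first record how end terms are handled. By Lemma 2.1, $|d_t|\le3|x_t|$, $|x_{t+1}|\le4|x_t|$ and $|x_0|\le K\beta$. Every vector sequence used below therefore satisfies $|a_t|\le K|x_t|$. For such sequences and $0\le j\le N$,
$$\|S^ja\|\le\|a\|+K\beta,\qquad|\langle S^ja,S^jb\rangle-\langle a,b\rangle|\le K\beta^2,\qquad\beta\|a\|\le KE^2. \tag{3.4}$$
The first two estimates hold because a shift only affects terms with indices in $[0,N]\cup[T,T+N]$. Also, $w(x_0)\le K\beta^2$ by (3.2) and (2.2).

*Step 1: the size of the directions.* Since $B_t\ge0$ and $g_t^Td_t\ge0$, convexity of $w$ gives
$$w(x_{t+1})-w(x_t)\le\ell\big(w(y_t)-w(x_t)\big)\le\ell\,\xi_t^Td_t\le\ell\big(-|d_t|^2+L|x_t||d_t|\big).$$
Summing, we get $\|d\|^2\le L\|x\|\|d\|+w(x_0)$, and so
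$$\|d\|\le L\|x\|+K\beta. \tag{3.5}$$

*Step 2: the distance from $y_t$ to $x_{t+N}$.* Let $r=y-S^Nx$. We claim that
$$\|r\|\le C\big(L+(1-\ell)\varepsilon+\tau\big)\|d\|+KE. \tag{3.6}$$
Since $\Delta_jx=\ell\sum_{i<j}S^id$, we have
$$\|\Delta_jx\|\le\tfrac43\|d\|+K\beta\qquad(0\le j\le N) \tag{3.7}$$
and $r=(1-N\ell)d-\ell\sum_{j<N}\Delta_jd$. With $\delta=\max_{0\le j<N}\|\Delta_jd\|$, this gives
$$\|r\|\le\tau\|d\|+\tfrac43\delta. \tag{3.8}$$
For later use, we also split
$$g=e+\Delta_Nq,\qquad q_t=\nabla p(x_t),\qquad e_t=\nabla p(y_t)-\nabla p(x_{t+N}),\qquad|e_t|\le\varepsilon|r_t|. \tag{3.9}$$

If $N=1$, then $\delta=0$ and (3.6) holds. Suppose that $N\ge2$, so that $1-\ell\ge1/3$. Let $j$ attain the maximum defining $\delta$, and write $\Delta=\Delta_j$ and $a=\Delta x$. By (3.1) and the monotonicity of $\partial w$,
$$\langle\Delta d+\Delta g+\Delta f,\ a+\Delta d\rangle\le0. \tag{3.10}$$
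As $a_{t+1}=a_t+\ell(\Delta d)_t$,
$$\langle\Delta d,a\rangle=\tfrac12|a_T|^2-\tfrac12|a_0|^2-\tfrac\ell2\delta^2\ge-\tfrac12\delta^2-K\beta^2.$$
Further, $\langle\Delta f,a\rangle\ge0$, $\|\Delta f\|\le L\|a\|$ and $\|\Delta g\|\le2\varepsilon\|d\|+K\beta$. Hence (3.10) and (3.7) imply that
$$\tfrac12\delta^2\le C(L+\varepsilon)\|d\|\,\delta+|\langle\Delta g,a\rangle|+KE^2. \tag{3.11}$$

We estimate $\langle\Delta g,a\rangle$ through (3.9). First,
$$|\langle\Delta e,a\rangle|\le C\varepsilon\|r\|\|d\|+KE^2.$$
Second, (3.4) permits a summation by parts:
$$\big|\langle\Delta_N\Delta q,a\rangle+\langle S^N\Delta q,\Delta_Na\rangle\big|\le K\beta^2.$$
Here $\|S^N\Delta q\|\le\varepsilon\|a\|+K\beta$, and $\Delta_Na=\ell\sum_{i<N}S^i\Delta d$ has norm at most $\frac43\delta+K\beta$. Altogether,
$$|\langle\Delta g,a\rangle|\le C\varepsilon\|d\|(\|r\|+\delta)+KE^2.$$
Inserting this and (3.8) into (3.11), we obtain
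$$\delta^2\le C(L+\varepsilon)\|d\|\,\delta+C\varepsilon\tau\|d\|^2+KE^2.$$
Thus $\delta\le C(L+\varepsilon+\tau)\|d\|+KE$, and (3.6) follows from (3.8).

*Step 3: the effect of the errors.* Let $V_t=D_p(0,x_t)$, so that $0\le V_t\le|x_t|^2$. The three-point identity [ChT93] reads
$$x_t^T(q_{t+N}-q_t)=V_{t+N}-V_t-D_p(x_t,x_{t+N}),$$
and $D_p(x_t,x_{t+N})\le\frac\varepsilon2|x_{t+N}-x_t|^2$. Summing over $t<T$, and using (3.7) and (3.9), we get
$$-\langle g,x\rangle\le\varepsilon\|r\|\|x\|+C\varepsilon\|d\|^2+K\beta^2. \tag{3.12}$$

*Step 4: conclusion.* Since $\varepsilon,L\le1$, we have $-s(\ell)\le\varepsilon+3\ell$. By (2.2) and (2.4),
$$\psi_{t+1}\le\psi_t-\ell B_t+\ell(\varepsilon+3\ell)|d_t|^2.$$
Summing, and applying (3.2) with $w\ge0$, yields
$$\langle d+g+f,x\rangle\le\psi(x_0)+(\varepsilon+3\ell)\|d\|^2.$$
Now $\langle f,x\rangle\ge\mu\|x\|^2$ and $\langle d,x\rangle\ge-\frac12|x_0|^2-\frac\ell2\|d\|^2$. Using (3.12), and then (3.5) and (3.6), we find that
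$$\mu\|x\|^2\le C(\varepsilon+\ell)\|d\|^2+\varepsilon\|r\|\|x\|+K\beta^2\le C\Theta'\|x\|^2+KE(\beta+\|x\|).$$
Let $C_1$ be twice the last constant $C$. Then $\|x\|^2\le K\beta^{1/2}(\beta+\|x\|)^{3/2}$. This forces $\|x\|\le K\beta$, which is (3.3). □

**Proposition 3.2** (Linear convergence). *There is an absolute constant $C$ such that, if $M\le2m$ and $\mu\ge C\Theta$, then the iterates with constant step length $\ell\in(0,1]$ satisfy*
$$|x_t-x^*|^2+\psi(x_t)\le K\vartheta^t\psi(x_0),\qquad t\ge0.$$
*The constants $K$ and $\vartheta<1$ depend only on $\mu,L,m,M,\ell$.*

**Proof.** We keep the normalization above and take $C=\max\{10,3C_1\}$. By Lemma 2.1, it suffices to bound $\psi_t$.

Suppose that $L\ge1$. Then $\Theta=\ell L^2+\varepsilon$. Hence $\varepsilon\le\mu/10$, $\ell L^2\le\mu/10$ and, since $\mu\le L$, $\ell\le1/10$. As $\Lambda-1\le6L^2$,
$$s(\ell)\ge(1-\ell)(\mu-\varepsilon)-3\ell L^2\ge\mu/2,$$
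and (2.5) applies.

Suppose that $L\le1$. Then $\Theta'\le3\Theta$, so Lemma 3.1 applies. If $X$ is bounded, the right-hand side of (3.3) is bounded in $T$. Hence $x_T\to0$, and letting $T\to\infty$ gives
$$\sum_{t\ge0}|x_t|^2\le K\psi(x_0). \tag{3.13}$$

If $X$ is unbounded, intersect it with the ball of radius $R>\max\{|x_0|,4\sqrt{K\psi(x_0)}\}$ about the origin. The solution and the constant $K$ are unchanged, and the merit value at $x_0$ does not increase. By (3.13), the subproblem solutions of the truncated problem satisfy $|y_t|\le4|x_t|<R$. By convexity they also solve the original subproblems. The two runs therefore coincide, and (3.13) holds for $X$.

By (2.4), $\psi_{t+1}\le(1-\ell)\psi_t+K|x_t|^2$. Together with (3.13), this gives $\sum_t\psi_t\le K\psi_0$ for a new $K>1$. The same holds with any iterate as the starting point. The tails $\Psi_t=\sum_{j\ge t}\psi_j$ thus satisfy
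$$\Psi_{t+1}=\Psi_t-\psi_t\le(1-1/K)\Psi_t,$$
and so $\psi_t\le K(1-1/K)^t\psi_0$. □

## 4 Counterexamples for small step parameters

Throughout this section, $X=\mathbb R^2$, $u\equiv0$ and $\varepsilon\in(0,1]$. We shall construct kernels with
$$(1-\varepsilon/3)I\preceq\nabla^2\varphi\preceq(1+\varepsilon/3)I. \tag{4.1}$$
Multiplying $\varphi$ and $F$ by $(1-\varepsilon/3)^{-1}\in[1,3/2]$ leaves the iterates unchanged and produces a kernel with
$$I\preceq\nabla^2\varphi\preceq(1+\varepsilon)I. \tag{4.2}$$

If $\tau>0$, the points $y_t$ can be kept away from all the iterates. The kernel can then be modified at the iterates alone. We do this on a regular polygon, in the spirit of the cycles constructed for the heavy-ball method in [GTD23].

**Proposition 4.1** (An attracting cycle). *There is an absolute constant $c>0$ with the following property. Let $\ell\in(0,1]$ and $0<L\le\tau(\ell)$. Then there are a $C^\infty$ kernel satisfying (4.2) and a linear mapping $F$ satisfying (1.1) with $\mu=c\,\varepsilon\tau L$, for which (1.5) with $\ell_t\equiv\ell$ has an attracting cycle on the unit circle.*

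**Proof.** Let $k=\lceil6\pi/(\ell L)\rceil$, $\alpha=2\pi/k$ and $\gamma=\alpha/\ell$. Then $L/6\le\gamma\le L/3\le\tau/3$. Put
$$v_j=e^{ij\alpha},\qquad\omega=(e^{i\alpha}-1)/\ell,\qquad z_j=(1+\omega)v_j.$$
We have $|1+\omega-e^{i\gamma}|\le\gamma^2$, and the distance from $\gamma$ to $\alpha\mathbb Z$ is $\gamma\tau$. Hence, for all $j,j'$,
$$|z_j-v_{j'}|\ge2\sin(\gamma\tau/2)-\gamma^2\ge\gamma\tau/2.$$
Distinct vertices are at distance at least $2\sin(\alpha/2)\ge\gamma\tau$, because $\tau\le\ell/2$. The closed discs of radius $\rho=\gamma\tau/3$ about the vertices are therefore disjoint and contain no $z_j$.

Fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the unit disc. Define
$$\varphi(x)=\tfrac12|x|^2+\beta\sum_{j=0}^{k-1}\chi\Big(\frac{x-v_j}{\rho}\Big)v_j^T(x-v_j),\qquad F(x)=(\beta-\omega)x,$$
where $\beta=c_0\varepsilon\rho$. The Hessian of the perturbation is bounded by an absolute multiple of $\beta/\rho$, so (4.1) holds for a small absolute $c_0\le1$. Also,
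$$\operatorname{Re}(\beta-\omega)\ge\beta\ge c_0\varepsilon\tau L/18,\qquad|\beta-\omega|\le2\gamma\le2L/3.$$
After the rescaling described above, $F$ thus has the required constants.

Near $v_j$ we have $\nabla\varphi(x)=x+\beta v_j$, and near $z_j$ the mapping $\nabla\varphi$ is the identity. For $x$ near $v_j$, it follows that $y(x)=x+\beta v_j-F(x)$, and
$$x+\ell d(x)=v_{j+1}+(e^{i\alpha}-\ell\beta)(x-v_j).$$
Finally, $|e^{i\alpha}-\ell\beta|^2=1-\ell\beta(2\cos\alpha-\ell\beta)<1$. □

For $\ell=1/N$ this construction is unavailable, and Lemma 3.1 shows that the first-order effect of the distortion cancels. We next show that the second-order effect does not. The kernel will have ripples along logarithmic spirals, spaced so that $x$ and $y(x)$ are about half a period apart. The computation is a form of second-order averaging (see [SVM07]), which we carry out directly.

**Theorem 4.2** (One kernel for a whole range of step lengths). *For every $\bar\ell\in(0,1)$ there is a $c\in(0,1)$ such that, for every $\varepsilon\in(0,1]$, some $C^\infty$ kernel satisfying (4.2) has the following property. Let $F$ be given by (2.6), with*
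$$0<\gamma\le c\,\varepsilon,\qquad0<\mu\le c\,\varepsilon^2\gamma. \tag{4.3}$$
*Then there is an $R>0$ such that, for every constant step length $\ell\in(0,\bar\ell]$, $|x_0|\ge4R$ implies $|x_t|\ge2R$ for all $t$.*

**Proof.** Condition (4.3) is preserved when $F$ is multiplied by $1-\varepsilon/3$. It is therefore enough to find a kernel satisfying (4.1).

*Step 1: the kernel.* For integers $k\ge1$ and $x\neq0$, put
$$\sigma_k(x)=k(\arg x-\log|x|)\pmod{2\pi},\qquad p_k(x)=k^{-2}|x|^2\sin\sigma_k(x).$$
Then
$$\nabla p_k(x)=\frac{i-1}{k}\,x\cos\sigma_k(x)+\frac2{k^2}\,x\sin\sigma_k(x). \tag{4.4}$$
The quantities $p_k/|x|^2$, $\nabla p_k/|x|$ and $\nabla^2p_k$ are bounded uniformly in $k$ and $x$. Fix a smooth function $\chi$ that equals $1$ on $[1,8]$ and is supported in $(1/2,16)$. Define
$$\varphi(x)=\tfrac12|x|^2+\alpha\sum_{k\ge1}\chi(32^{-k}|x|)\,p_k(x),\qquad\alpha=c_1\varepsilon.$$
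The summands have disjoint supports and uniformly bounded Hessians. Thus $\varphi\in C^\infty$, and (4.1) holds if $c_1$ is small.

Put $\theta=\bar\ell\cot(\pi\bar\ell/2)\in(0,1)$ and $c=\theta c_1^2/(2\pi)$. Given $\gamma$ and $\mu$ as in (4.3), let
$$k=\lceil\pi/\gamma\rceil,\qquad R=32^k,\qquad\eta=\alpha^2+1/k.$$
Then $\pi\le k\gamma\le2\pi$ and
$$k\gamma=\pi+O(1/k),\qquad k\mu\le\theta\alpha^2,\qquad\eta\le2c_1\alpha. \tag{4.5}$$
All $O$-constants in this proof depend only on $\bar\ell$. We take $c_1$ small in terms of $\bar\ell$; by (4.5), this also makes $k$ large.

*Step 2: one iteration.* By (4.1), $|d(x)|\le\frac32|F(x)|$ everywhere. Hence $d(x)=Wx/k$ with a complex number $W=O(1)$, and we may assume that $|d(x)|\le|x|/10$.

Let $x$ belong to the annulus $A=\{2R\le|x|\le7R\}$. Near both $x$ and $y(x)$, the kernel equals $\frac12|\cdot|^2+\alpha p_k$. Write
$$\sigma=\sigma_k(x),\qquad b=\cos\sigma-\cos\sigma_k(y(x)).$$
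We multiply the equation $\nabla\varphi(y)-\nabla\varphi(x)=-F(x)$ by $k/x$ and use (4.4). This gives
$$W=ik\gamma-k\mu+\alpha(i-1)b+O(\alpha/k). \tag{4.6}$$
For $\ell\in(0,1]$, an expansion of $\log(1+\ell W/k)$ now shows that, modulo $2\pi$,
$$\sigma_k(x+\ell d)=\sigma+\ell(\operatorname{Im}W-\operatorname{Re}W)+O(\ell/k)=\sigma+\ell\big(\pi+2\alpha b+O(\eta)\big).$$
The case $\ell=1$ yields $b=\cos\sigma+\cos(\sigma+2\alpha b)+O(\eta)$. In particular, $b=2\cos\sigma+O(\alpha)$. Substituting this back, we obtain
$$b=2\cos\sigma-2\alpha\sin2\sigma+O(\eta), \tag{4.7}$$
$$\sigma_k(x+\ell d)=\sigma+\ell\big(\pi+4\alpha\cos\sigma+O(\eta)\big). \tag{4.8}$$

*Step 3: averages of the phase.* Let $\ell\le\bar\ell$, and suppose that $x_0,\dots,x_{T-1}\in A$. Put
$$H=\ell T,\qquad z_t=e^{i\sigma_k(x_t)},\qquad\Sigma_j=\ell\sum_{t<T}z_t^{\,j}\quad(j=1,2).$$
By (4.8),
$$z_{t+1}^2-z_t^2=(e^{2\pi i\ell}-1)z_t^2+O(\ell\alpha).$$
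The left-hand sides telescope, and $|e^{2\pi i\ell}-1|/\ell$ is bounded away from zero on $(0,\bar\ell]$. Hence $\Sigma_2=O(1+H\alpha)$, and
$$\alpha\Sigma_2=O(1+H\eta). \tag{4.9}$$
Since $2e^{i\sigma}\cos\sigma=1+e^{2i\sigma}$, formula (4.8) also gives
$$z_{t+1}-z_t=(e^{i\pi\ell}-1)z_t+2i\alpha\ell e^{i\pi\ell}(1+z_t^2)+O(\ell\eta).$$
Summing and using (4.9), we get
$$\frac{e^{i\pi\ell}-1}{\ell}\,\Sigma_1=-2i\alpha e^{i\pi\ell}H+O(1+H\eta).$$
As $e^{i\pi\ell}-1=2ie^{i\pi\ell/2}\sin(\pi\ell/2)$, it follows that
$$\operatorname{Re}\Sigma_1=-\alpha H\ell\cot(\pi\ell/2)+O(1+H\eta). \tag{4.10}$$

*Step 4: the radial drift.* By (4.7), (4.9) and (4.10),
$$\ell\sum_{t<T}b_t=-2\alpha H\ell\cot(\pi\ell/2)+O(1+H\eta).$$
Taking real parts in (4.6), we conclude that
$$\ell\sum_{t<T}\operatorname{Re}W_t=H\big[2\alpha^2\ell\cot(\pi\ell/2)-k\mu+O(\alpha\eta)\big]+O(1).$$
The function $\ell\cot(\pi\ell/2)$ is decreasing, so it is at least $\theta$. By (4.5), the bracket is at least $(\theta-O(c_1))\alpha^2$, which is positive for small $c_1$.

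Moreover, $W_t=i\pi+O(\alpha)$, so that $\operatorname{Re}(W_t^2)\le-1$. For large $k$,
$$\log\frac{|x_{t+1}|}{|x_t|}=\frac\ell k\operatorname{Re}W_t-\frac{\ell^2}{2k^2}\operatorname{Re}(W_t^2)+O\Big(\frac{\ell^3}{k^3}\Big)\ge\frac\ell k\operatorname{Re}W_t.$$
Consequently $\log(|x_T|/|x_0|)\ge-O(1/k)$, and for small $c_1$,
$$x_0,\dots,x_{T-1}\in A\quad\Longrightarrow\quad|x_T|\ge0.9\,|x_0|. \tag{4.11}$$

Finally, let $|x_0|\ge4R$, and suppose that $T$ is the first index with $|x_T|<2R$. Let $j<T$ be the last index before $T$ with $|x_j|\ge4R$. Then $|x_{j+1}|\ge3.6R$, so $j+1<T$, and $x_{j+1},\dots,x_{T-1}\in A$. Applying (4.11) to this part of the run gives $|x_T|>3R$, a contradiction. □

**Corollary 4.3** (Damping can destroy convergence). *Let $\bar\ell\in(0,1)$ and $\varepsilon\in(0,1]$. There are a strongly monotone linear mapping $F$ on $\mathbb R^2$, a $C^\infty$ kernel $\varphi$ satisfying (4.2), and a $\lambda_0>0$, such that for every $\lambda\in(0,\lambda_0]$ the algorithm with kernel $\varphi/\lambda$ behaves as follows.*

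*(a) With $\ell=1$, it converges linearly from every starting point.*

*(b) With any constant $\ell\in(0,\bar\ell]$, it stays away from the solution for every starting point outside a disc, which depends on $\lambda$ but not on $\ell$.*

**Proof.** Take $c$ and $\varphi$ from Theorem 4.2, $F(x)=(c\varepsilon^2-i)x$ and $\lambda_0=c\varepsilon^2$. Part (a) follows from (1.7), since $L^2<2$ and $m=1/\lambda$. The pair $(F,\varphi/\lambda)$ generates the same iterates as $(\lambda F,\varphi)$, and $\lambda F$ satisfies (4.3). This proves (b). □

## 5 The critical modulus of strong monotonicity

We call a constant step length $\ell$ *safe* for $(\mu,L,m,M)$ if (1.5) converges to $x^*$ in every dimension, for all $X$, $u$, $F$ and $\varphi$ satisfying (1.1) and (1.3), and from every starting point.

**Theorem 5.1** (Matching conditions). *There are absolute constants $c,C>0$ such that the following holds for $0<m\le M\le2m$, $0<\mu\le L$ and $\ell\in(0,1]$, with $\Theta$ given by (1.8).*

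*(a) If $\mu\ge C\Theta$, then $\ell$ is safe, and the convergence is linear.*

*(b) If $\mu\le c\min\{L,\Theta\}$, then $\ell$ is not safe. Convergence fails from a nonempty open set of starting points, for a problem with $X=\mathbb R^2$, $u\equiv0$, $F$ linear and $\varphi\in C^\infty$.*

**Proof.** Part (a) is Proposition 3.2. For (b), let $m=1$, and let $c_2$ be the constant of Theorem 4.2 for $\bar\ell=2/3$. Define
$$\Theta_1=\ell L^2,\qquad\Theta_2=\varepsilon\min\{1,L^2\},$$
$$\Theta_3=\begin{cases}\varepsilon\tau L,&L\le\tau,\\0,&\text{otherwise,}\end{cases}\qquad\Theta_4=\begin{cases}\varepsilon^2L,&\ell\le2/3\text{ and }L\le c_2\varepsilon,\\0,&\text{otherwise.}\end{cases}$$

We claim that $\Theta\le C'\max_j\Theta_j$ for an absolute constant $C'$. If $L\ge1$, then $\Theta=\Theta_1+\Theta_2$. If $L\le1$, then
$$\Theta\le\Theta_1+\Theta_2+\varepsilon\tau L+(1-\ell)\varepsilon^2L,$$
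and $\varepsilon\tau L\le\Theta_2+\Theta_3$. For $\ell\le2/3$, the last term is at most $\Theta_4+\Theta_2/c_2$. For $\ell>2/3$, it is at most $\varepsilon\tau L$, because then $\tau=1-\ell$. This proves the claim.

Hence $\mu\le cC'\Theta_j$ for some $j$. For a sufficiently small $c\le1/2$, we treat the four cases as follows.

1. Take $\varphi=\frac12|\cdot|^2$ and $\gamma=\sqrt{L^2-\mu^2}$ in (2.6). Then $|x_{t+1}|^2=(1-2\ell\mu+\ell^2L^2)|x_t|^2\ge|x_t|^2$.

2. Take $\gamma=\frac12\min\{1,L\}$ and $\nu=0$ in Proposition 2.3. We may assume that $\mu\le\varepsilon\gamma^2/100$. Then
$$\rho_0^2\ge\frac{(1-\mu)^2+\gamma^2/4}{1+4\mu^2/\gamma^2}\ge1+\frac{\gamma^2}5.$$
Thus $1-1/\rho_0\ge\frac12(1-\rho_0^{-2})\ge\gamma^2/12$, and (2.7) holds.

3. Apply Proposition 4.1.

4. Apply Theorem 4.2 with $\gamma=L/2$.

In cases 2 and 4, the Lipschitz constant of $F$ is at most $L$ because $\mu,\gamma\le L/2$. In every case, convergence fails on a nonempty open set. □

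**Corollary 5.2** (The admissible distortion). *Fix $\ell\in(0,1]$ and $\mu,L,m,M$ with $M\le2m$. Put $\kappa=L/\mu$ and*
$$\Theta_0=(1-\ell)\varepsilon^2+\tau(\ell)\,\varepsilon.$$
*If $\kappa\Theta_0<1/C$, then $\ell$ is safe for $(\mu,L,m/\lambda,M/\lambda)$ for all sufficiently small $\lambda>0$. If $\kappa\Theta_0>1/c$, then it is unsafe for all sufficiently small $\lambda>0$.*

**Proof.** The scaling preserves $\varepsilon$, and $\Theta\to L\Theta_0$ as $\lambda\to0$. Also $\Theta_0\le1-\ell+\tau\le1$. Now apply Theorem 5.1. □

For fixed $\ell$, large $\kappa$ and small step parameters, the largest distortion that can be tolerated is therefore as follows. The first row is Cohen's theorem.

| Step length | Order of the admissible distortion |
|---|---|
| $\ell=1$ | unrestricted |
| $\ell=1/2,\,1/3,\,1/4,\dots$ | $\kappa^{-1/2}$ |
| $1/\ell$ not an integer | $(\tau(\ell)\,\kappa)^{-1}$ |

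**Example 5.3.** Fix $\ell'\in(0,1)$ such that $1/\ell'$ is not an integer, say $\ell'=2/5$. Let $\varepsilon=\kappa^{-3/4}$ and $L/m=\kappa^{-3/2}$. For $\ell=1/N$ we have $\Theta/\mu\le3\kappa^{-1/2}$, uniformly in $N$. For $\ell'$ and large $\kappa$, we have $\Theta/\mu\ge\tau(\ell')\kappa^{1/4}$. Hence, for large $\kappa$, all of $1,\frac12,\frac13,\dots$ are safe, while $\ell'$ is not. The safe step lengths need not form an interval.

**Remark 5.4.** The counterexamples with $M=2m$ remain admissible for larger $M$. Thus, if $M\ge2m$ and $\mu$ is below an absolute multiple of $\min\{L,m\}$, no $\ell\le2/3$ is safe. We have not determined the full threshold for $M>2m$, nor the best constants in Theorem 5.1.

**Remark 5.5.** The negative results concern the worst case over the class (1.3). The Hessians in Section 4 vary appreciably over distances of order $|d(x)|$. Any further improvement of the convergence theory, beyond constant factors in the range of Theorem 5.1, must use information other than $\mu,L,m,M$, such as bounds on the third derivatives of $\varphi$ or convexity of $D_\varphi(x^*,\cdot)$.
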